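# A Short Convergence Proof for the Adaptive Projected Subgradient Method in Diffusion Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We give a short, self-contained proof of the theorem of Cavalcante, Yamada, and Mulgrew on the minimization over diffusion networks of time-varying convex functions having a common minimizer. Monotone approximation, asymptotic optimality, and asymptotic consensus all follow, under the original assumptions, from one inequality proved with two one-line estimates. The argument uses no products of consensus matrices and no lemma on perturbed recursions, and it never shows that the local corrections vanish. If the consensus matrices contract disagreement uniformly, it also shows that the disagreement is square summable, with a sharp constant, for all step sizes in $[0,2]$.

***Index Terms*—** adaptive projected subgradient method, consensus, diffusion networks, convex optimization, Fejér monotonicity

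## I. Introduction

In sensor networks used for monitoring, localization, or system identification, many nodes observe the same unknown parameter, and none of them sees all the data. In a diffusion network, the nodes cooperate by repeating two operations in parallel. Each node corrects its estimate with its own data, and then combines the result with the estimates of its neighbors [1], [2].

Cavalcante, Yamada, and Mulgrew [1] studied the scheme in which the correction is a step of the adaptive projected subgradient method [3], the time-varying form of Polyak's algorithm [4]. Their main theorem gives conditions under which the network approaches the common minimizers monotonically, the costs tend to their minimum, and the nodes reach consensus. Later studies treat random communication [5], robust learning with a different cooperation protocol [6], and noisy wireless links [7].

Most of the proof in [1] is spent on consensus. The corrections are shown to vanish, the iteration is unrolled into sums of matrix products, and the accumulated effect of the corrections is shown to decay. Here, we avoid all three steps. A consensus matrix preserves the network average and shrinks the deviation from that average. By the Pythagorean theorem, it therefore lowers the squared distance to a common minimizer by at least a fixed multiple of the squared disagreement that remains. Adding this term to Polyak's inequality, we obtain optimality and consensus from the same telescoping sum.

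The ingredients are classical. The estimate for the local step is that of [3], [4], and our treatment of monotone approximation and optimality condenses the one in [1]. Contraction of the deviation from the average is standard in distributed averaging [8], [9]. The decrease caused by averaging has been used for projected consensus by Nedić and Liu [10], and for common fixed point problems by Fullmer and Morse [11]. The closest result is due to Slavakis and Yamada [12, Theorem 18.8], who use the decrease caused by a strongly attracting mapping applied after a subgradient step. Our contribution is to reduce the whole of [1, Theorem 1] to one inequality in which the disagreement appears directly.

Sect. II fixes the notation. Sect. III describes the problem (Sect. III-A), states the inequality and the theorem (Sect. III-B), and compares the proof with existing arguments (Sect. III-C). Sect. IV gives an application and two examples. The complete proof is in Appendices I and II.

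## II. Basic Tools in Convex Analysis

We write $\langle x,y\rangle:=x^Ty$ for the inner product, $\|x\|$ for the Euclidean norm, and $\|X\|_2$ for the spectral norm of a matrix. A vector $g$ is a subgradient of a convex function $\Theta:\mathbb R^M\to\mathbb R$ at $h$, written $g\in\partial\Theta(h)$, if

$$
\langle g,h-x\rangle\ge\Theta(h)-\Theta(x)\qquad\text{for all }x\in\mathbb R^M. \tag{1}
$$

Let $\mathbf 1_N\in\mathbb R^N$ have all entries equal to one, and let $\otimes$ be the Kronecker product. The consensus subspace is $C:=\{\mathbf 1_N\otimes h\mid h\in\mathbb R^M\}$. The orthogonal projections onto $C$ and $C^\perp$ are

$$
J:=\tfrac1N(\mathbf 1_N\mathbf 1_N^T)\otimes I_M,\qquad Q:=I_{MN}-J.
$$

(The matrix $J$ is denoted by $BB^T$ in [1].) For every $x\in\mathbb R^{MN}$, the Pythagorean theorem gives

$$
\|x\|^2=\|Jx\|^2+\|Qx\|^2. \tag{2}
$$

We call $\|Qx\|$ the *disagreement* of $x$. It is zero exactly when the $N$ blocks of $x$ coincide.

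## III. Proposed Analysis

### A. Problem formulation

At time $i=0,1,\dots$, node $k\in\mathcal N:=\{1,\dots,N\}$ holds an estimate $h_k[i]\in\mathbb R^M$ and a convex cost function $\Theta_k[i]:\mathbb R^M\to[0,\infty)$. Define

$$
\Theta_k^\star[i]:=\inf_{h\in\mathbb R^M}\Theta_k[i](h),\qquad
\Omega_k[i]:=\{h\mid\Theta_k[i](h)=\Theta_k^\star[i]\},\qquad
\Omega[i]:=\bigcap_{k\in\mathcal N}\Omega_k[i].
$$

The state of the network is $\psi[i]:=[h_1[i]^T\ \cdots\ h_N[i]^T]^T$. The goal is to drive to zero both the disagreement $\|Q\psi[i]\|$ and the excess costs

$$
e_k[i]:=\Theta_k[i](h_k[i])-\Theta_k^\star[i]\ge0 .
$$

### B. Diffusion adaptive projected subgradient method

*Definition 1 ([1]):* We call $P\in\mathbb R^{MN\times MN}$ a *consensus matrix* if

1. $Px=P^Tx=x$ for all $x\in C$;
2. $M$ of its singular values equal one, and all the others are smaller than one.

*Algorithm 1 ([1]):* Start from any $\psi[0]$. At time $i$, each node $k$ chooses $g_k[i]\in\partial\Theta_k[i](h_k[i])$, $\mu_k[i]\in[0,2]$, and $\delta_k[i]>0$, and it computes

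$$
h_k^u[i]:=h_k[i]-\mu_k[i]\alpha_k[i]g_k[i],\qquad
\alpha_k[i]:=\frac{e_k[i]}{\|g_k[i]\|^2+\delta_k[i]}. \tag{3}
$$

With $\psi^u[i]:=[h_1^u[i]^T\ \cdots\ h_N^u[i]^T]^T$, the new state is

$$
\psi[i+1]:=P[i]\psi^u[i], \tag{4}
$$

where $P[i]$ is any matrix such that $\|P[i]\|_2=1$ and $P[i]x=x$ for all $x\in C$.

For a distributed implementation, $P[i]$ must also be compatible with the communication graph at time $i$. The analysis does not use this restriction. It rests on the following inequality.

**Lemma 1:** *(Decrease in one iteration)* In Algorithm 1, let $h^\star\in\Omega[i]$ and $\psi^\star:=\mathbf 1_N\otimes h^\star$, and put

$$
r_k[i]:=\mu_k[i](2-\mu_k[i])\frac{e_k[i]^2}{\|g_k[i]\|^2+\delta_k[i]}\ge0 .
$$

Then

$$
\|\psi[i+1]-\psi^\star\|^2+c\,\|Q\psi[i+1]\|^2+\sum_{k\in\mathcal N}r_k[i]\le\|\psi[i]-\psi^\star\|^2 \tag{5}
$$

holds with $c=0$. If $P[i]$ is a consensus matrix and $\|P[i]-J\|_2\le\eta$ for some $\eta\in(0,1)$, then (5) holds with $c=\eta^{-2}-1>0$.

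*Proof:* See Appendix I. ∎

**Theorem 1:** *(Cf. [1, Theorem 1])* Every sequence generated by Algorithm 1 has the following properties.

**(a)** *(Monotone approximation)* If $\Omega[i]\ne\emptyset$ and some node $k$ has $\mu_k[i]\in(0,2)$ and $h_k[i]\notin\Omega_k[i]$, then

$$
\|\psi[i+1]-\psi^\star\|<\|\psi[i]-\psi^\star\|
$$

for all $\psi^\star=\mathbf 1_N\otimes h^\star$ with $h^\star\in\Omega[i]$.

**(b)** *(Asymptotic optimality)* Assume that $\Omega:=\bigcap_{i\ge K_0}\Omega[i]\ne\emptyset$ for some $K_0$. For every node $k$, assume also that

- $\Theta_k^\star[i]=\Theta_k^\star$ is constant for $i\ge K_0$;
- the sequences $g_k[i]$ and $\delta_k[i]$ are bounded;
- $\mu_k[i]\in[\epsilon_1,2-\epsilon_2]$ for fixed $\epsilon_1,\epsilon_2>0$.

Then

$$
\lim_{i\to\infty}\sum_{k\in\mathcal N}\Theta_k[i](h_k[i])=\Theta^\star:=\sum_{k\in\mathcal N}\Theta_k^\star ,
$$

and $\Theta^\star=\sum_{k\in\mathcal N}\Theta_k[i](h^\star)$ whenever $h^\star\in\Omega$ and $i\ge K_0$.

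**(c)** *(Asymptotic consensus)* Assume that $\Omega:=\bigcap_{i\ge K_0}\Omega[i]\ne\emptyset$ for some $K_0$, and that every $P[i]$ is a consensus matrix with $\|P[i]-J\|_2\le\eta$ for a fixed $\eta\in(0,1)$. Then, for all $\psi^\star=\mathbf 1_N\otimes h^\star$ with $h^\star\in\Omega$,

$$
\sum_{i>K_0}\|Q\psi[i]\|^2\le\frac{\eta^2}{1-\eta^2}\,\|\psi[K_0]-\psi^\star\|^2 . \tag{6}
$$

In particular, $\lim_{i\to\infty}(I_{MN}-J)\psi[i]=0$.

*Proof:* See Appendix II. ∎

*Remark 1: (Relation to the statement in [1])*

1. Parts (a) and (b) are those of [1]. In part (c), [1] writes $X[i]=P[i]-J$ and assumes $\|X[i]\|_2\le1-\epsilon_3$ for some $\epsilon_3>0$. This gives our hypothesis with, for example, $\eta=\max\{1-\epsilon_3,1/2\}$. The original part (c) also requires the three conditions listed in (b), and it asserts only the limit.
2. The original part (c) recalls that $X=P-J$ satisfies $XJ=JX=0$ and $\|X\|_2<1$ for any consensus matrix $P$. The equalities follow from $PJ=JP=J$. They give $P^TP=J+X^TX$, so $P^TP$ is the identity on $C$ and equals $X^TX$ on $C^\perp$. Since $\dim C=M$ and $X$ vanishes on $C$, Definition 1 yields $\|X\|_2<1$. Our proof does not need this last fact.

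### C. Comparison with existing arguments

Parts (a) and (b) require Polyak's estimate and a monotonicity argument, here as in [1]. The proofs differ in what they add to obtain part (c). Ours adds the identity $QP=(P-J)Q$ and the single line (10). The alternatives require more.

1. *The original proof.* In [1], the consensus matrices are split by a singular value decomposition (Lemma 1 there), and a formula for their products is derived (Corollary 1). A limit theorem is then proved for sums of such products acting on a vanishing sequence (Lemma 2). Finally, the corrections $\psi^u[i]-\psi[i]$ are shown to vanish, and the iteration is unrolled. None of these steps is used here.

2. *Its standard shortening.* The matrix products can be avoided with the recursion
$$
\|Q\psi[i+1]\|\le\eta\|Q\psi[i]\|+\eta\|\psi^u[i]-\psi[i]\| .
$$
After deriving it, one still needs an estimate showing that the corrections vanish, and a separate limit argument for perturbed contractions. Our proof contains neither, even implicitly: it covers Example 1 below, where the corrections do not vanish.

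3. *Attracting mappings.* The result in [12, Theorem 18.8] concerns a single subgradient step followed by a uniformly strongly attracting mapping, and it shows that the fixed point residual of that mapping vanishes. Like part (c) above, it needs neither bounded subgradients nor step sizes bounded away from zero and two. To obtain consensus from it, one must adapt it to the node-dependent steps (3), prove that the matrices $P[i]$ are uniformly strongly attracting, and convert the residual $(I_{MN}-P[i])\psi^u[i]$ into a bound on the disagreement. Line (10) bounds the disagreement at once.

4. *Stochastic weights.* The analysis in [10] computes the decrease of a quadratic function entry by entry and bounds it along paths of a spanning tree. The study in [11] treats a fixed finite family of continuous paracontractions. Both assume non-negative weights, whereas Theorem 1 allows weights of either sign and a new cost function at every iteration.

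The studies [5]–[7] concern modified schemes, and their proofs are not part of this comparison.

## IV. Application to Distributed System Identification

### A. Estimation problem

Suppose that node $k$ observes a regressor $u_k[i]\in\mathbb R^M$ and the noise-free output $d_k[i]=u_k[i]^Th^\star$ of an unknown system $h^\star$. Take $\Theta_k[i](h):=|u_k[i]^Th-d_k[i]|$. Then $h^\star\in\Omega[i]$ for all $i$, and (3) becomes the regularized normalized least-mean-square update

$$
h_k^u[i]=h_k[i]-\mu_k[i]\,\frac{u_k[i]^Th_k[i]-d_k[i]}{\|u_k[i]\|^2+\delta_k[i]}\,u_k[i]. \tag{7}
$$

If the matrices $P[i]$ are as in Theorem 1(c), then (6) holds with $K_0=0$ for arbitrary regressors and arbitrary step sizes in $[0,2]$.

### B. Examples

*Example 1: (Consensus with persistent corrections)* Let the matrices $P[i]$ be as in Theorem 1(c). Take $M=1$, $h^\star=0$, $u_k[i]=1$, $\mu_k[i]=2$, $\delta_k[i]=1/(2(i+2)^2-1)$, and any $\psi[0]$ with $J\psi[0]\ne0$. By (7),

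$$
\psi^u[i]=-\rho[i]\psi[i],\qquad\rho[i]:=1-(i+2)^{-2}.
$$

Since $JP[i]=J$ and $\prod_{i\ge0}\rho[i]=1/2$, we have, for every $i$,

$$
\|\psi^u[i]-\psi[i]\|\ge\|\psi[i]\|\ge\|J\psi[i]\|\ge\tfrac12\|J\psi[0]\|>0 .
$$

Thus neither the corrections nor the total cost $\sum_k|h_k[i]|$ tend to zero. Nevertheless, the nodes reach consensus by Theorem 1(c).

*Example 2: (Sharpness of the constant)* Let $N\ge2$, $h^\star=0$, $u_k[i]=0$, and $0\ne\psi[0]\in C^\perp$. Take $P[i]=J+\eta Q$ with $\eta\in(0,1)$, which is a consensus matrix for the complete graph. Then $\psi[i]=\eta^i\psi[0]$, and (6) with $K_0=0$ and $\psi^\star=0$ is an equality.

## V. Conclusion

The three parts of the main theorem of [1] follow from inequality (5). Its proof uses only the definition of a subgradient for the local step and the Pythagorean theorem for the combination step. Given a common minimizer and consensus matrices that contract disagreement uniformly, the same inequality gives a sharp bound on the total squared disagreement, without the additional conditions used for optimality.

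## Appendix I: Proof of Lemma 1

We omit the index $i$ where no confusion can arise.

*Local step.* Since $h^\star\in\Omega_k[i]$, (1) gives $\langle g_k,h_k-h^\star\rangle\ge e_k$. By (3), $\alpha_k\ge0$ and $\alpha_k\|g_k\|^2\le e_k$. Hence

$$
\|h_k-h^\star\|^2-\|h_k^u-h^\star\|^2
=\mu_k\alpha_k\bigl(2\langle g_k,h_k-h^\star\rangle-\mu_k\alpha_k\|g_k\|^2\bigr)
\ge\mu_k(2-\mu_k)\alpha_ke_k=r_k. \tag{8}
$$

Put $v:=\psi^u[i]-\psi^\star$. Summing (8) over $k$ gives $\|v\|^2+\sum_kr_k\le\|\psi[i]-\psi^\star\|^2$.

*Combination step.* Since $P\psi^\star=\psi^\star$ and $Q\psi^\star=0$, we have $\psi[i+1]-\psi^\star=Pv$ and $Q\psi[i+1]=QPv$. It remains to show that

$$
\|Pv\|^2+c\,\|QPv\|^2\le\|v\|^2. \tag{9}
$$

For $c=0$, this follows from $\|P\|_2=1$.

Now let $P$ be a consensus matrix with $\|P-J\|_2\le\eta$, and let $c=\eta^{-2}-1$. Definition 1 gives $PJ=J$ and $P^TJ=J$. Transposing the latter gives $JP=J$, so $QP=P-J=(P-J)Q$. Applying (2) to $Pv$ and then to $v$, we obtain

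$$
\|Pv\|^2+c\,\|QPv\|^2=\|Jv\|^2+\eta^{-2}\|(P-J)Qv\|^2\le\|Jv\|^2+\|Qv\|^2=\|v\|^2, \tag{10}
$$

which is (9). ∎

## Appendix II: Proof of Theorem 1

*(Proof of part (a))* The node in the statement has $e_k[i]>0$ and $\mu_k[i]\in(0,2)$, so $r_k[i]>0$. The claim follows from (5) with $c=0$.

*(Proof of parts (b) and (c))* Fix $h^\star\in\Omega$. Then (5) holds with the same $\psi^\star$ for all $i\ge K_0$, and telescoping gives

$$
\sum_{i\ge K_0}\Bigl(c\,\|Q\psi[i+1]\|^2+\sum_{k\in\mathcal N}r_k[i]\Bigr)\le\|\psi[K_0]-\psi^\star\|^2. \tag{11}
$$

For (b), take $c=0$, and let $L$ be an upper bound for all $\|g_k[i]\|^2+\delta_k[i]$. Then $r_k[i]\ge\epsilon_1\epsilon_2\,e_k[i]^2/L$, so (11) forces $e_k[i]\to0$. Thus $\Theta_k[i](h_k[i])\to\Theta_k^\star$, and summing over $k$ gives the stated limit. The last assertion of (b) holds by the definition of $\Omega$.

For (c), take $c=\eta^{-2}-1$. Dropping the non-negative terms $r_k[i]$ from (11) and dividing by $c$ gives (6). The terms of a convergent series tend to zero, so $Q\psi[i]\to0$. ∎

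## References

[1] R. L. G. Cavalcante, I. Yamada, and B. Mulgrew, "An adaptive projected subgradient approach to learning in diffusion networks," *IEEE Trans. Signal Process.*, vol. 57, no. 7, 2009.

[2] C. G. Lopes and A. H. Sayed, "Diffusion least-mean squares over adaptive networks: Formulation and performance analysis," *IEEE Trans. Signal Process.*, vol. 56, no. 7, 2008.

[3] I. Yamada and N. Ogura, "Adaptive projected subgradient method for asymptotic minimization of sequence of nonnegative convex functions," *Numer. Funct. Anal. Optim.*, vol. 25, no. 7–8, 2004.

[4] B. T. Polyak, "Minimization of unsmooth functionals," *USSR Comput. Math. Math. Phys.*, vol. 9, no. 3, 1969.

[5] R. L. G. Cavalcante, A. Rogers, N. R. Jennings, and I. Yamada, "Distributed asymptotic minimization of sequences of convex functions by a broadcast adaptive subgradient method," *IEEE J. Sel. Topics Signal Process.*, vol. 5, no. 4, 2011.

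[6] S. Chouvardas, K. Slavakis, and S. Theodoridis, "Adaptive robust distributed learning in diffusion sensor networks," *IEEE Trans. Signal Process.*, vol. 59, no. 10, 2011.

[7] N. Agrawal, R. L. G. Cavalcante, M. Yukawa, and S. Stańczak, "Distributed convex optimization 'over-the-air' in dynamic environments," arXiv:2307.04913.

[8] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems Control Lett.*, vol. 53, no. 1, 2004.

[9] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, vol. 54, no. 11, 2009.

[10] A. Nedić and J. Liu, "Lyapunov approach to consensus problems," arXiv:1407.7585.

[11] D. Fullmer and A. S. Morse, "A distributed algorithm for computing a common fixed point of a finite family of paracontractions," arXiv:1703.05233.

[12] K. Slavakis and I. Yamada, "The adaptive projected subgradient method constrained by families of quasi-nonexpansive mappings and its application to online learning," arXiv:1008.5231.
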